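# A Short Proof of Uniform Approximation by Covariate-Dependent Mixtures of Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong and Jeong (2026) showed that every weak-Feller mixture of Gaussian copulas, with eigenvalues bounded away from zero, can be approximated in $L^1$, uniformly in the covariate, by a finite mixture with fixed components and continuous weights. Their proof rests on a Lipschitz estimate obtained from the Gaussian Kullback–Leibler divergence, a matrix inequality, and Pinsker's inequality. We show that no such estimate is needed. When the weights are built from the distances between the densities themselves, the theorem follows in a few lines from dominated convergence, compactness, and Tonelli's theorem. The argument also covers non-Gaussian components and, for a compact covariate domain, removes the eigenvalue restriction.

## 1. Introduction

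### 1.1 Background and Motivation

The association among several responses often changes with a covariate such as age, and conditional copulas describe this change separately from the marginal distributions (Patton, 2006). A Gaussian copula with a covariate-dependent correlation matrix is a natural model, but the matrix must stay positive definite at every covariate value. Jeong and Jeong (2026) avoid this constraint by mixing Gaussian copulas with fixed correlation matrices. The covariate enters only through the weights, which receive a probit stick-breaking prior (Rodríguez and Dunson, 2011). Their main theorem justifies the construction: finitely many fixed components approximate any weakly continuous family of Gaussian copula mixtures, uniformly in the covariate.

Related results are available for other conditional models. Norets (2010) studies approximation by smooth mixtures of normal regressions, and Tekriwal et al. (2026) use a partition of unity to obtain uniform approximation in total variation by normal mixtures with varying means. These results use components with free locations and scales, which Gaussian copulas do not have. Indeed, mixtures of Gaussian copulas cannot approximate every copula (Khaled and Kohn, 2017).

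The only earlier proof of the theorem that we know is the original one, which has two stages. The first shows that the Gaussian copula density is an $L^1$-Lipschitz function of its correlation matrix. It uses

1. a change of variables from copula densities to normal densities;
2. the formula for the Gaussian Kullback–Leibler divergence, rewritten in terms of eigenvalues;
3. a quadratic bound on $x-1-\log x$;
4. a matrix inequality of Banerjee and Ghosal (2015, Lemma A.1);
5. Pinsker's inequality.

The constants must be uniform over the parameter space. The second stage uses the resulting Lipschitz constant to choose a net of matrices, builds a partition of unity from the net, and integrates it against the mixing kernel.

### 1.2 Contributions

We give a proof in which the first stage is absent. That stage is needed only because the partition of unity is built from distances between matrices, whereas the error is a distance between densities. We build the partition of unity from the latter distance. The error bound then holds by construction, and continuity of the weights follows from one application of dominated convergence. The proof involves no Gaussian calculation, matrix inequality, information inequality, or auxiliary constant.

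The ingredients are classical. The continuity argument is that of Scheffé (1947), and the normalized bump functions are those of the Schauder projection (Leray and Schauder, 1934). Both are written out in full below. Integrating a partition of unity against the kernel, together with the final triangle inequality, is retained from Jeong and Jeong (2026). Copula families are also treated as compact subsets of $L^1$ by Liu (2026), in a study of posterior consistency. Our contribution is the observation that these elementary steps prove the whole theorem.

Section 2 introduces the model and states the results, including two supplementary ones on which the main proof does not depend. Section 3 closes with a discussion. The proofs are collected in the supplement.

## 2. Modeling Framework

### 2.1 Conditional Copula Mixtures

Fix $m\ge2$ and $\lambda_0\in(0,1]$, and let $\mathcal Q=\mathcal Q^m(\lambda_0)$ be the set of $m\times m$ correlation matrices with all eigenvalues at least $\lambda_0$. This set is closed and bounded, hence compact. The Gaussian copula with correlation matrix $\mathbf R$ has the probability density

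$$
c_{\mathbf R}(\mathbf u)=(\det\mathbf R)^{-1/2}\exp\Big\{-\tfrac12\mathbf z^\top(\mathbf R^{-1}-\mathbf I)\mathbf z\Big\},\qquad z_k=\Phi^{-1}(u_k),\quad \mathbf u\in(0,1)^m,
$$

where $\Phi$ is the standard normal distribution function. The main proof uses this formula only to see that $c_{\mathbf R}(\mathbf u)$ is continuous in $(\mathbf R,\mathbf u)$. We write $\|\cdot\|_1$ for the norm of $L^1[0,1]^m$ and $x_+=\max\{x,0\}$.

Let $\mathcal T\subset\mathbb R$ be an arbitrary covariate domain. By *continuous weights* we mean nonnegative continuous functions whose sum is identically one. The approximating densities have the form $\sum_{h=1}^H\pi_h(t)c_{\mathbf R_h}$, where $\pi_1,\dots,\pi_H$ are continuous weights on $\mathcal T$ and the matrices $\mathbf R_h$ do not depend on $t$.

### 2.2 Approximation with Fixed Gaussian Components

The next two statements are Theorems 1 and 2 of Jeong and Jeong (2026). Our numbering and comparisons refer to the April 2026 version of that paper; a later version labels them B.1 and B.2. The first concerns a single Gaussian copula with a varying correlation matrix. It was originally stated for compact $\mathcal T$, which is not needed.

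**Theorem 1.** *Let $\tilde{\mathbf R}:\mathcal T\to\mathcal Q$ be continuous and let $\epsilon>0$. Then there are finitely many $\mathbf R_1,\dots,\mathbf R_H\in\mathcal Q$ and continuous weights $\pi_1,\dots,\pi_H$ on $\mathcal T$ with*

$$
\sup_{t\in\mathcal T}\Big\|c_{\tilde{\mathbf R}(t)}-\sum_{h=1}^H\pi_h(t)c_{\mathbf R_h}\Big\|_1\le\epsilon .
$$

The main theorem allows the target itself to be a mixture. A Markov kernel $K$ from $\mathcal T$ to a metric space is *weak-Feller* if $t\mapsto\int f\,dK(t,\cdot)$ is continuous whenever $f$ is bounded and continuous. This condition presupposes that the underlying $\sigma$-field contains the Borel sets, and all integrands below are Borel.

**Theorem 2.** *Let $K$ be a weak-Feller Markov kernel from $\mathcal T$ to $\mathcal Q$, put $c_K(\cdot\,;t)=\int c_{\mathbf R}\,K(t,d\mathbf R)$, and let $\epsilon>0$. Then there are finitely many $\mathbf R_1,\dots,\mathbf R_H\in\mathcal Q$ and continuous weights $\pi_1,\dots,\pi_H$ on $\mathcal T$ with*

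$$
\sup_{t\in\mathcal T}\Big\|c_K(\cdot\,;t)-\sum_{h=1}^H\pi_h(t)c_{\mathbf R_h}\Big\|_1\le\epsilon .
$$

As in the original construction, the matrices produced by the proof depend only on $m$, $\lambda_0$, and $\epsilon$, so the same components serve for every kernel.

### 2.3 Other Component Families and the Number of Components

Because the proof of Theorem 2 involves no Gaussian calculation, it applies to other families. A short addition also allows compactness of $\mathcal T$ to replace compactness of the parameter space.

**Theorem 3.** *Let $\Theta$ be a separable metric space. Let $c_\theta$, $\theta\in\Theta$, be probability densities on $(0,1)^m$ such that $c_\theta(\mathbf u)$ is Borel in $(\theta,\mathbf u)$ and continuous in $\theta$ for each $\mathbf u$. If $\Theta$ or $\mathcal T$ is compact, then Theorem 2 holds with $\Theta$ in place of $\mathcal Q$.*

This covers Student $t$ copulas, Gumbel copulas, and Clayton copulas with positive parameter. For compact $\mathcal T$, it also covers Gaussian copulas indexed by all positive definite correlation matrices, so $\lambda_0$ can be dispensed with.

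Although Theorem 2 asserts no bound on $H$, one can be extracted from the Lipschitz estimate in the original proof. The same order is available for our weights, again without divergences.

**Proposition 4.** *In Theorem 2, one can take $H\le\{1+4m^2/(\lambda_0\epsilon)\}^{m(m-1)/2}$.*

## 3. Discussion

The approximation theorem depends on two properties of the Gaussian copula family: its parameter space is compact, and its densities are pointwise continuous in the parameter. The Gaussian form enters only when the components are counted. The same guarantee is therefore available for asymmetric and tail-dependent components, which Jeong and Jeong (2026) suggest as a direction for further work. Like the original theorems, our results concern approximation with arbitrary continuous weights. Posterior consistency under a particular prior on the weights is a separate question.

---

# Supplement

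## S1. Proofs of the Main Results

**Proof of Theorem 1.** Apply Theorem 2, proved next, to the point masses $K(t,\cdot)=\delta_{\tilde{\mathbf R}(t)}$. This kernel is weak-Feller because $\tilde{\mathbf R}$ is continuous. ∎

**Proof of Theorem 2.** Fix $\mathbf S\in\mathcal Q$. Since $c_{\mathbf R}$ and $c_{\mathbf S}$ both integrate to one, $\|c_{\mathbf R}-c_{\mathbf S}\|_1=2\int(c_{\mathbf S}-c_{\mathbf R})_+\,d\mathbf u$. The integrand is continuous in $\mathbf R$ and at most $c_{\mathbf S}$. By dominated convergence,

$$
b_{\mathbf S}(\mathbf R)=\big(\epsilon-\|c_{\mathbf R}-c_{\mathbf S}\|_1\big)_+
$$

is therefore continuous in $\mathbf R$. As $b_{\mathbf S}(\mathbf S)=\epsilon$, the open sets $\{b_{\mathbf S}>0\}$ cover the compact set $\mathcal Q$. Take a finite subcover, indexed by $\mathbf R_1,\dots,\mathbf R_H$, and put

$$
\psi_h=\frac{b_{\mathbf R_h}}{b_{\mathbf R_1}+\dots+b_{\mathbf R_H}},\qquad \pi_h(t)=\int\psi_h(\mathbf R)\,K(t,d\mathbf R).
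$$

The $\psi_h$ are continuous weights on $\mathcal Q$, so the $\pi_h$ are continuous weights on $\mathcal T$ by the weak-Feller property. For every $t$, the triangle inequality and Tonelli's theorem give

$$
\begin{aligned}
\Big\|c_K(\cdot\,;t)-\sum_h\pi_h(t)c_{\mathbf R_h}\Big\|_1
&=\Big\|\int\sum_h\psi_h(\mathbf R)\,(c_{\mathbf R}-c_{\mathbf R_h})\,K(t,d\mathbf R)\Big\|_1\\
&\le\int\sum_h\psi_h(\mathbf R)\,\|c_{\mathbf R}-c_{\mathbf R_h}\|_1\,K(t,d\mathbf R).
\end{aligned}\tag{S1}
$$

This is at most $\epsilon$, because $\psi_h(\mathbf R)=0$ unless $\|c_{\mathbf R}-c_{\mathbf R_h}\|_1<\epsilon$. ∎

## S2. Proofs of the Supplementary Results

**Proof of Theorem 3.** By Tonelli's theorem, $c_K(\cdot\,;t)$ is a probability density, and in particular is finite almost everywhere. If $\Theta$ is compact, the proof of Theorem 2 applies unchanged.

Suppose instead that $\mathcal T$ is compact, and define the continuous functions $b_\theta$ as before. Let $\theta_1,\theta_2,\dots$ list a countable dense subset of $\Theta$, with each point repeated infinitely often. For every $\theta$, the open set $\{b_\theta>0\}$ contains some $\theta_h$, and then $b_{\theta_h}(\theta)=b_\theta(\theta_h)>0$. Hence $B_H=1+\sum_{h=1}^Hb_{\theta_h}$ increases pointwise to infinity. By dominated convergence, the continuous functions $t\mapsto\int B_H^{-1}\,dK(t,\cdot)$ decrease pointwise to zero. Dini's theorem gives an $H$ for which this integral is at most $\epsilon$ for all $t$.

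Choose any $\theta_0\in\Theta$. Put $\psi_0=1/B_H$ and $\psi_h=b_{\theta_h}/B_H$ for $1\le h\le H$, and let $\pi_h(t)=\int\psi_h\,dK(t,\cdot)$ for $0\le h\le H$. These are continuous weights, and (S1) holds for them. The terms with $h\ge1$ contribute at most $\epsilon$, as before. The term with $h=0$ contributes at most $2\pi_0(t)\le2\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

**Proof of Proposition 4.** Let $\|\cdot\|$ be the operator norm, $\preceq$ the positive semidefinite order, and $\phi_{\mathbf V}$ the density of $\mathrm N_m(\mathbf 0,\mathbf V)$. For $\mathbf R,\mathbf S\in\mathcal Q$, put $\eta=\|\mathbf R-\mathbf S\|/\lambda_0$. We first prove the crude bound

$$
\|c_{\mathbf R}-c_{\mathbf S}\|_1\le2m\eta ;\tag{S2}
$$

see Devroye et al. (2018) for estimates of sharp order. The bound is trivial if $\eta\ge1$. Otherwise, each $\mathbf V\in\{\mathbf R,\mathbf S\}$ satisfies $(1-\eta)\mathbf S\preceq\mathbf V\preceq(1+\eta)\mathbf S$. Using the lower bound in the exponent of $\phi_{\mathbf V}$ and the upper bound in its determinant gives

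$$
\phi_{\mathbf V}\ge a\,\phi_{(1-\eta)\mathbf S},\qquad a=\Big(\frac{1-\eta}{1+\eta}\Big)^{m/2}\ge(1-\eta)^m\ge1-m\eta .
$$

Thus $\phi_{\mathbf R}$ and $\phi_{\mathbf S}$ have a common minorant of mass $a$, so their $L^1$ distance is at most $2(1-a)\le2m\eta$. The substitution $u_k=\Phi(z_k)$ yields (S2).

Now let $\delta=\lambda_0\epsilon/(2m)$, and take a maximal subset $\{\mathbf R_1,\dots,\mathbf R_H\}$ of $\mathcal Q$ with pairwise distances at least $\delta$. Every $\mathbf R\in\mathcal Q$ is at distance less than $\delta$ from some $\mathbf R_h$. By (S2), the sets $\{b_{\mathbf R_h}>0\}$ cover $\mathcal Q$, so they can serve as the subcover in the proof of Theorem 2.

The symmetric matrices with unit diagonal form an affine space of dimension $d=m(m-1)/2$. In this space, the open balls of radius $\delta/2$ about the $\mathbf R_h$ are disjoint and lie in the ball of radius $m+\delta/2$ about $\mathbf I$. Comparing volumes gives $H\le(1+2m/\delta)^d$, which is the stated bound. ∎
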